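\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\psd}{\succcurlyeq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[E-optimal designs and semidefinite feasibility]{Recognizing and locating E-optimal designs for polynomial models is as hard as semidefinite feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal design, Approximate design, Polynomial regression, Semidefinite programming, Computational complexity}

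\begin{document}

\begin{abstract}
Papp showed that optimal approximate designs for polynomial and rational regression in one variable can be obtained from a semidefinite program. We prove a converse for E-optimality, with design space $[-1,1]$ and constant variance. In ordinary polynomial regression, written in a rational basis that is part of the input, deciding whether the uniform design on equally spaced points is E-optimal is polynomial-time equivalent to exact semidefinite feasibility. When the regression functions are arbitrary polynomials with rational coefficients, so is finding a single point within distance $\epsilon$ of the support of an E-optimal design, for every fixed $0<\epsilon<1$. In the bit model, therefore, the efficiency guarantee of the semidefinite approach extends from the optimal value to the support only if exact semidefinite feasibility is decidable in polynomial time. The constructions also give unconditional examples. Among them are models of size polynomial in $n$ whose E-optimal designs all lie near $1$, although a design near $-1$ has efficiency at least $1-2^{-2^n}$. Finally, a rational model disproves Papp's conjecture that the polynomial describing the support can always be made nonzero.
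\end{abstract}

\maketitle

\section{Introduction}

We study the complexity of optimal approximate designs for the linear model
\begin{equation}\label{eq:model}
y(t)=\sum_{i=1}^m\theta_if_i(t)+\varepsilon(t),\qquad t\in[-1,1],
\end{equation}
with uncorrelated errors of constant variance. We call \eqref{eq:model} a \emph{polynomial model} if the $f_i$ are linearly independent polynomials with rational coefficients. It is \emph{ordinary polynomial regression of degree $d$} if they form a basis of the polynomials of degree at most $d$. A model is given by listing all coefficients in binary, zeros included, so its degree never exceeds its encoding length.

Papp \cite{Papp} reduced the design problem for these models, and for rational ones, to a semidefinite program. Its solution is a polynomial $\pi$ that vanishes on the support of the optimal designs. The program is small and highly structured, and one may hope that it is easier than semidefinite programming in general. Our main result is that for E-optimality it is not. Every linear matrix inequality can be converted in polynomial time into each of the following.
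\begin{enumerate}
\item A basis for ordinary polynomial regression of some degree $d$, in which the uniform design on $d+1$ equally spaced points is E-optimal if and only if the inequality is feasible.
\item A polynomial model whose E-optimal designs are supported entirely near $1$ if the inequality is feasible, and entirely near $-1$ if it is not.
\end{enumerate}
Papp's program supplies the reductions in the other direction. This determines, up to polynomial-time equivalence, the complexity of recognizing an E-optimal design and of approximating one of its support points.

Most earlier work on the subject is positive. In the monomial basis, the E-optimal design for ordinary polynomial regression on $[-1,1]$ is known in closed form \cite{PS}. The semidefinite approach has been extended to several variables \cite{DGHHL}. On finite design spaces several criteria need only second-order cone programming \cite{SH}. The closest negative result we know is due to \v{C}ern\'y and Hlad\'{\i}k \cite{CH}. It concerns c-optimality on finite design spaces, where the exact design problem is NP-complete and the approximate one is P-complete, like linear programming. We know of no earlier reduction of semidefinite feasibility to a design problem for \eqref{eq:model}.

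The optimal \emph{value} of a well-bounded semidefinite program can be approximated in time polynomial in the number of digits \cite{dKV}; see \cite{GMV} for sums of squares. Whether exact feasibility can be decided in polynomial time is a long-standing question \cite{Ramana,PK}. A recent preprint places it in the counting hierarchy \cite{Meiburg}. A polynomial-time algorithm would compare integers given by arithmetic circuits \cite{TV} and solve simple stochastic games \cite{BLS}. By our results, so would a polynomial-time algorithm that finds one support point of an E-optimal design with error $0.99$.

Several ideas below come from elsewhere. The difference between being nearly optimal and being near an optimum is the one that Etessami and Yannakakis \cite{EY} exposed for equilibria. Repeated squaring in matrix inequalities is due to Khachiyan (see \cite{PK,Ramana}), and comparing the values of two semidefinite programs is a device of \cite{TV}. The study of sums of squares from a subspace of univariate polynomials, through the quadratic relations of that subspace, follows \cite{Sch22,Mayer}. Our task is to realize an arbitrary matrix inequality in this way, and then to make the optimal design respond to it.

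Section~\ref{sec:prelim} collects the background and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:examples} gives examples that need no complexity assumption. Section~\ref{sec:zero} answers a conjecture from \cite{Papp}. The main proofs are in the Appendix.

\paragraph{Notation} For symmetric matrices, $\langle A,B\rangle=\tr(AB)$, $\|A\|$ is the operator norm, $\lambda_1(A)$ is the smallest eigenvalue, and $A\psd B$ means that $A-B$ is positive semidefinite. Quadratic forms are identified with their matrices. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. Running times refer to the Turing model.

\section{E-optimality and semidefinite feasibility}\label{sec:prelim}

A \emph{design} $\xi$ is a probability measure on $[-1,1]$ with finite support. With $f=(f_1,\dots,f_m)^\T$, its information matrix is $M(\xi)=\int ff^\T d\xi$. It is \emph{E-optimal} if it maximizes $\lambda_1(M(\xi))$. We denote the maximum by $\lambda^*$, and call $\lambda_1(M(\xi))/\lambda^*$ the \emph{efficiency} of $\xi$. For this criterion Papp's program is
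\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\;\;&y\\
\text{subject to}\;\;&W\psd0,\quad\tr W=1,\\
&\pi(t):=y-f(t)^\T Wf(t)\ge0\quad\text{for all }t\in[-1,1].
\end{aligned}
\end{equation}
Its minimum is attained and equals $\lambda^*$. The same duality holds when $[-1,1]$ is replaced by a finite set \cite{Papp,Pukelsheim}. For every design $\xi$ and feasible $(y,W)$, writing $M=M(\xi)$, we have
\begin{equation}\label{eq:gap}
y-\lambda_1(M)=\int\pi\,d\xi+\langle W,\,M-\lambda_1(M)I\rangle .
\end{equation}
Both terms on the right are nonnegative. In particular, every optimal $\pi$ vanishes on the support of every optimal design.

\begin{definition}
A \emph{linear matrix inequality} (LMI) is a condition
\[P(x)=P_0+x_1P_1+\dots+x_nP_n\psd0\]
on $x\in\real^n$, where the $P_j$ are rational symmetric matrices. \emph{Semidefinite feasibility} is the problem of deciding whether it has a solution. The LMI is \emph{boxed} if $P(x)$ is block diagonal and has the blocks $1+x_j$ and $1-x_j$ for every $j$.
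\end{definition}

We need the standard doubly exponential bounds for such systems; compare \cite{PK}.

\begin{lemma}\label{lem:bounds}
There is a polynomial $L$ with the following property. If a coordinate attains a minimum $\mu\ne0$ on the solution set of an LMI of encoding length $\ell$, then $2^{-2^{L(\ell)}}\le|\mu|\le2^{2^{L(\ell)}}$.
\end{lemma}

\begin{proof}
Write the LMI as $P(x)=ZZ^\T$, and eliminate $Z$ and the other coordinates. By \cite[Theorem 14.16]{BPR}, the result is a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have $2^{\ell^{O(1)}}$ bits. The endpoint $\mu$ is a root of a nonzero one among them. Apply Cauchy's bound to $\mu$ and $1/\mu$.
\end{proof}

The \emph{chain of length $k$} is the system
\begin{equation}\label{eq:chain}
w_0\ge\tfrac12,\qquad\begin{pmatrix}1&w_i\\w_i&w_{i+1}\end{pmatrix}\psd0\quad(0\le i<k).
\end{equation}
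It forces $w_k\ge2^{-2^k}$, and it is satisfied by $w_i=2^{-2^i}$.

\begin{lemma}\label{lem:box}
From an LMI one can compute in polynomial time a boxed LMI that is feasible if and only if the given one is.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bounds} to the minimum of a new variable that bounds all $|x_j|$. This gives a polynomially bounded $k$ such that the LMI, if feasible, has a solution with all $|x_j|\le2^{2^k}$. Now combine $w_kP_0+\sum_jx_jP_j\psd0$ with \eqref{eq:chain}, and confine every variable to $[-1,1]$.
\end{proof}

\section{Matrix inequalities as optimal design problems}\label{sec:main}

Let $\xi_d$ be the design with mass $1/(d+1)$ at each of the points $-1+2i/d$, $i=0,\dots,d$. Our first theorem shows that the certificates of optimality of this one design can be as complicated as the solutions of any boxed LMI.

\begin{theorem}\label{thm:recognize}
From a boxed LMI with solution set $S$, one can compute in polynomial time a degree $d$, a rational basis $f$ of the polynomials of degree at most $d$, and a rational linear map $\Lambda$, such that $\lambda_1(M(\xi_d))=1/(d+1)$ and
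\[S=\bigl\{\Lambda(W)\;\big|\;\bigl(\tfrac1{d+1},W\bigr)\text{ is feasible in \eqref{eq:sdp}}\bigr\}.\]
In particular, $\xi_d$ is E-optimal if and only if $S\ne\emptyset$. In that case $S$ is a linear image of the set of optimal solutions of \eqref{eq:sdp}.
\end{theorem}

Theorem~\ref{thm:recognize} concerns an exact question, whereas an experimenter only needs to know roughly where to observe. For general polynomial models that is no easier.

\begin{theorem}\label{thm:locate}
Fix a rational $0<\delta<1$. From an LMI one can compute in polynomial time a polynomial model with the following property. If the LMI is feasible, every E-optimal design is supported in $(1-\delta,1)$. Otherwise, every E-optimal design is supported in $(-1,-1+\delta)$.
\end{theorem}

The proofs are in Appendices~\ref{app:recognize} and~\ref{app:locate}. Both lower bounds are matched by \eqref{eq:sdp}.

\begin{corollary}\label{cor:equivalence}
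Each of the following problems is polynomial-time equivalent to semidefinite feasibility, the first under many-one reductions and the second under Turing reductions.
\begin{enumerate}
\item Given a rational basis for ordinary polynomial regression of degree $d$, decide whether $\xi_d$ is E-optimal.
\item For a fixed $0<\epsilon<1$: given a polynomial model, find a rational number within $\epsilon$ of a support point of some E-optimal design.
\end{enumerate}
\end{corollary}

\begin{proof}
The first problem is hard by Lemma~\ref{lem:box} and Theorem~\ref{thm:recognize}. For the second, apply Theorem~\ref{thm:locate} with $\delta<1-\epsilon$. The sign of the answer then decides feasibility.

For the converse we use two classical facts \cite{KS}. Nonnegativity of a polynomial on a rational interval is expressible by an LMI of polynomial size with auxiliary variables. So is the condition that a vector be the truncated moment sequence of a finitely supported nonnegative measure on that interval.

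Now $\xi_d$ is optimal if and only if the constraints of \eqref{eq:sdp} are compatible with $M(\xi_d)\psd yI$. This settles the first problem. Next, some optimal design has mass at least $\kappa$ on a closed subinterval $H$ if and only if those constraints are compatible with $M(\nu_1+\nu_2)\psd yI$, where $\nu_1$ is a measure of mass $\kappa$ on $H$ and $\nu_2$ is a measure of mass $1-\kappa$ on $[-1,1]$. This is again an LMI. If it is feasible for $(H,\kappa)$, it is feasible for one half of $H$ and $\kappa/2$. Bisection, starting from $([-1,1],1)$, solves the second problem.
\end{proof}

The range of $\epsilon$ is the best possible, since for $\epsilon=1$ the answer $0$ is always correct. The choice of criterion also matters. For D- and A-optimality, the equivalence theorem \cite{Pukelsheim} reduces the optimality of a rational design to the nonnegativity of an explicit univariate polynomial. This can be tested in polynomial time.

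\section{Examples}\label{sec:examples}

In the first two examples the model is ordinary polynomial regression, $\xi_d$ is E-optimal, and $\lambda^*=1/(d+1)$. Only the certificate $W$ is complicated. Related phenomena are known for sums of squares in several variables \cite{Sch16,OD}.

\begin{example}[No rational certificate]
The conditions
\[\begin{pmatrix}1&x\\x&1/2\end{pmatrix}\psd0,\qquad\begin{pmatrix}2x&1\\1&x\end{pmatrix}\psd0,\qquad|x|\le1\]
have the single solution $1/\sqrt2$. In the basis given by Theorem~\ref{thm:recognize}, program \eqref{eq:sdp} therefore has no rational optimal solution.
\end{example}

\begin{example}[No short certificate]
To the chain of length $n$ add
\[x_0\ge2w_n,\qquad\begin{pmatrix}w_n&x_i\\x_i&x_{i+1}\end{pmatrix}\psd0\quad(0\le i<n),\]
and confine all variables to $[-1,1]$. Then $1\ge x_n\ge2^{2^n}w_n$, so $w_n=2^{-2^n}$ in every solution. One solution is $w_i=2^{-2^i}$, $x_i=2^{2^i}w_n$. Theorem~\ref{thm:recognize} gives a basis and a rational linear form, both of size polynomial in $n$, such that the form equals $2^{-2^n}$ at every optimal $W$. Any rational optimal solution of \eqref{eq:sdp} thus needs at least $2^n-n^{O(1)}$ bits.
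\end{example}

The last example concerns numerical solutions. Its properties are verified at the end of Appendix~\ref{app:locate}.

\begin{example}[A nearly optimal design at the wrong end]\label{ex:wrong}
Fix a rational $0<\delta<1$. For every $n$ there is a polynomial model of size polynomial in $n$ with the following properties.
\begin{enumerate}
\item Every E-optimal design is supported in $(1-\delta,1)$.
\item Some design supported in $(-1,-1+\delta)$ has efficiency at least $1-2^{-2^n}$.
\item For every optimal $\pi$ and every support point $t$ of an optimal design, $0<\pi(-t)\le2^{-2^n}\lambda^*$.
\end{enumerate}
A bound on the efficiency must thus have exponentially many digits before it guarantees that even one point of a design is on the correct side of the origin.
\end{example}

\section{Models in which the support polynomial must vanish}\label{sec:zero}

The polynomial $\pi$ says nothing about the support when it is identically zero. Papp conjectured that this can always be avoided \cite[Discussion]{Papp}: for every rational model and admissible criterion, some basis of the regression functions and some semidefinite representation of the criterion should make every optimal $\pi$ nonzero. A rational form of classical trigonometric regression shows that this is false.

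\begin{proposition}
Let $m\ge2$, let the variance be constant on $[-1,1]$, and let
\[f_j=\alpha^{m-j}\beta^{j-1}\quad(j=1,\dots,m),\qquad\alpha=\frac{1-t^2}{1+t^2},\quad\beta=\frac{2t}{1+t^2}.\]
Take any basis of their span, and any admissible criterion for which some optimal design has a nonsingular information matrix, such as D-, A- or E-optimality. For every admissible representation of the criterion, every optimal solution of Papp's program has $\pi=0$.
\end{proposition}

\begin{proof}
The curve $(\alpha,\beta)$ meets every line through the origin. Nonnegative binary forms are sums of squares, so by duality the matrices $f(t)f(t)^\T$ generate the cone of positive semidefinite Hankel matrices.

Let $M$ be a nonsingular information matrix and let $t\in[-1,1]$. For small $\kappa>0$, the matrix $M-\kappa f(t)f(t)^\T$ lies in that cone. It therefore equals $\int ff^\T d\nu$ for a finitely supported nonnegative measure $\nu$. The mass of $\nu$ is $1-\kappa$, because $1=(\alpha^2+\beta^2)^{m-1}$ is a quadratic form in $f$. Hence some design with information matrix $M$ has $t$ in its support.

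This property does not depend on the basis. So every $t$ is a support point of an optimal design, and by the main theorem of \cite{Papp} it is a zero of every optimal $\pi$.
\end{proof}

\section{Discussion}

For E-optimality, the reduction of univariate design problems to semidefinite programming can be reversed. Neither constant variance nor the restriction to polynomials on one interval makes the two problems of Corollary~\ref{cor:equivalence} easier than general semidefinite feasibility. This does not conflict with the fast computation of designs of high efficiency. It does mean that the accuracy of a computed support needs separate justification.

Corollary~\ref{cor:equivalence} is an equivalence, and it gives no unconditional lower bound on running time. Our models are constructed for the purpose and have large, though polynomially bounded, degree. We claim no hardness for the D- and A-criteria.

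One question remains open. The regression functions in Theorem~\ref{thm:locate} are not required to span all polynomials of their degree, as those in Theorem~\ref{thm:recognize} do. We do not know whether an E-optimal design for ordinary polynomial regression in an arbitrary rational basis can be located in polynomial time.

\appendix

\section{Polynomial curves with prescribed quadratic relations}

Let $P_1,\dots,P_n$ be nonzero rational symmetric matrices of order $r$. On $\real^r\times\real^n\times\real^n$, with coordinates $(v,p,p')$, consider the quadratic forms
\begin{equation}\label{eq:Q}
Q_j=v^\T P_jv+p_j^2-p_j'^{\,2},\qquad j=1,\dots,n,
\end{equation}
and let $\Ll$ be their span. The $Q_j$ are linearly independent, and every nonzero element of $\Ll$ is indefinite.

\begin{lemma}\label{lem:curve}
One can compute in polynomial time a vector $u=(v,p,p')$ of rational polynomials in $t$ such that, for symmetric $X$,
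\[u(t)^\T Xu(t)\equiv0\quad\Longleftrightarrow\quad X\in\Ll.\]
The components of $u$ are linearly independent, and each $p_j$ is nonconstant with positive leading coefficient.
\end{lemma}

\begin{proof}
Put $s_j=p_j+p_j'$, $s_j'=p_j-p_j'$ and $\gamma_j(v)=-v^\T P_jv$, so that $Q_j=s_js_j'-\gamma_j$. The substitution $s_j'=\gamma_j/s_j$ annihilates $\Ll$. Modulo $\Ll$, every quadratic form in $(v,s,s')$ is free of the terms $s_js_j'$. The other quadratic monomials become
\begin{equation}\label{eq:laurent}
v_iv_k,\quad v_is_j,\quad\frac{v_i\gamma_j}{s_j},\quad s_js_k,\quad\frac{s_j\gamma_k}{s_k}\ (j\ne k),\quad\frac{\gamma_j\gamma_k}{s_js_k}.
\end{equation}
Grouping these by their monomial in $s$, and using $\gamma_j\ne0$, shows that they are linearly independent.

Choose positive integers $e_1<\dots<e_{r+n}$ that satisfy no integer relation $\sum c_ie_i=0$ with $0<\sum|c_i|\le12$. Each $e_i$ must avoid at most $12(2r+2n+1)^{11}$ values determined by its predecessors, so the greedy choice is polynomially bounded. Substitute $v_i=t^{e_i}$ and $s_j=t^{e_{r+j}}$. The exponent vectors occurring in \eqref{eq:laurent} have $1$-norm at most $6$. Distinct ones therefore give distinct powers of $t$, and linear independence is preserved.

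Multiplying $(v,p,p')$ by $t^{e_{r+n}}$ gives a polynomial vector $u$ with the stated relations. The leading term of $p_j=(s_j+s_j')/2$ comes from $s_j$. Finally, the square of a linear relation among the components of $u$ would be a nonzero semidefinite element of $\Ll$.
\end{proof}

\section{Proof of Theorem \ref{thm:recognize}}\label{app:recognize}

Let $P(x)\psd0$ be the boxed LMI. Its matrices $P_1,\dots,P_n$ are nonzero, so Lemma~\ref{lem:curve} applies. Let $D$ be the degree of the resulting curve $u$, and put
\[d=8(D+1),\qquad\tilde u=t^{3d/4+1}u,\qquad X_0=P_0\oplus I_{2n},\qquad h=\tilde u^\T X_0\tilde u.\]
All exponents in $\tilde u$ lie between $3d/4+1$ and $7d/8$. By the lemma, the symmetric solutions of $\tilde u^\T X\tilde u=h$ are the matrices
\begin{equation}\label{eq:gram}
X(x)=X_0+\sum_jx_jQ_j=P(x)\oplus\diag(1+x_j)\oplus\diag(1-x_j).
\end{equation}
Since the LMI is boxed, $X(x)\psd0$ if and only if $x\in S$.

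Let $t_0<\dots<t_d$ be the support points of $\xi_d$, and put
\[\rho(t)=(t^2-1)\prod_{i=1}^{d-1}(t-t_i)^2.\]
This polynomial is monic of degree $2d$ and nonpositive on $[-1,1]$. It is divisible by $t^2$, because $d$ is even.

\subsection*{Completing the square}
We construct a positive integer $R$ and rational polynomials $F$ and $b$ such that
\begin{equation}\label{eq:decomp}
R^{2d}+\rho=F^2+h+b,
\end{equation}
where $F$ is monic of degree $d$ with $F(0)=R^d$, and $b/t^2$ is a polynomial of degree at most $d$ that is nonnegative on $\real$.

The polynomial $\rho-h$ is monic of degree $2d$. Expand its square root in decreasing powers of $t$, and let $F_0=t^d+\cdots$ be the sum of the terms of degree at least $3$. By the binomial series, $F_0$ has polynomial encoding length. The remainder $r_0=\rho-h-F_0^2$ has degree at most $d+2$ and is divisible by $t^2$. Put
\[R=\bigl\lceil d\,(\|r_0\|_1+4\|F_0\|_1)\bigr\rceil,\qquad F=F_0+R^d-R^{d-2}t^2,\]
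and define $b$ by \eqref{eq:decomp}. Then
\[R^{-2d}b(Rs)=R^{-2d}r_0(Rs)-2(1-s^2)R^{-d}F_0(Rs)+2s^2-s^4.\]
Hence $R^{-2d}b(Rs)/s^2$ is a polynomial of degree at most $d$. In the norm $\|\cdot\|_1$ it is within $1/d$ of
\[b_0(s)=2-s^2-2s^{d-2}(1-s^2).\]
For $|s|\le1$ we have $b_0(s)\ge1/2$. For $|s|\ge1$ we have
\[b_0(s)\ge1+(s^2-1)s^{d-2}\ge1+\tfrac2d(s^d-1)\ge\tfrac2ds^d.\]
Thus $b_0(s)\ge\frac2d\max(1,|s|)^d$ on $\real$, and $b/t^2$ is nonnegative.

\subsection*{The basis}
Let $U$ be the space spanned by
\begin{equation}\label{eq:Ubasis}
F,\qquad\text{the components of }\tilde u,\qquad t,\,t^2,\,\dots,\,t^{d/2+1}.
\end{equation}
These polynomials are linearly independent, by their degrees and Lemma~\ref{lem:curve}. Identify a polynomial of degree at most $d$ with its vector of values at $t_0,\dots,t_d$. Let $\Pi$ be the orthogonal projection of $\real^{d+1}$ onto $U$; it is a rational matrix. With $l$ the vector of Lagrange polynomials for these points, set
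\[f=(2I-\Pi)\,l.\]
Then $f$ is a basis and $M(\xi_d)=(4I-3\Pi)/(d+1)$. The smallest eigenvalue is $y:=1/(d+1)$, and its eigenspace is $U$.

If $a$ is the vector of values of $p\in U$, then $a^\T f=p$. Let the columns of $Z$ be the vectors of values of \eqref{eq:Ubasis}. The matrices $W\psd0$ with range in $U$ are exactly those of the form $W=yZW'Z^\T$ with $W'\psd0$. For them, $f^\T Wf/y$ is the quadratic form $W'$ evaluated at the list \eqref{eq:Ubasis}.

Put $c=R^{-2d}$. We define $\Lambda(W)$ by computing $W'$ with the rational left inverse $(Z^\T Z)^{-1}Z^\T$ of $Z$, and setting
\[\Lambda(W)_j=\frac{W'_{p_jp_j}-W'_{p_j'p_j'}}{2c}.\]
If the $\tilde u$-block of $W'$ is $cX(x)$, then $\Lambda(W)=x$.

\subsection*{The certificates}
Let $x\in S$. The polynomial $b$ is a sum of squares of linear combinations of $t,\dots,t^{d/2+1}$. By \eqref{eq:gram} and \eqref{eq:decomp}, there is a block diagonal $W'\psd0$ with $\tilde u$-block $cX(x)$ such that $f^\T Wf=y(1+c\rho)$. Then $\pi=-yc\rho\ge0$ on $[-1,1]$. Integrating against $\xi_d$ gives $y\tr W=\langle W,M(\xi_d)\rangle=y$. So $(y,W)$ is feasible and $\Lambda(W)=x$.

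Conversely, let $(y,W)$ be feasible. By \eqref{eq:gap}, the range of $W$ lies in $U$, and $\pi$ vanishes at every $t_i$. The interior zeros are at least double and $\deg\pi\le2d$. Hence
\[f^\T Wf/y=1+c'\rho\]
for some constant $c'$. In the list \eqref{eq:Ubasis}, only $F$ is nonzero at the origin, and only $F$ has degree $d$. Evaluating at $0$ gives $W'_{FF}=c$, and comparing the coefficients of $t^{2d}$ gives $c'=c$.

Let $X\psd0$ be the $\tilde u$-block of $W'$. Subtracting $c$ times \eqref{eq:decomp}, we obtain
\[0=Fw+(\tilde u^\T X\tilde u-ch)+(\text{a polynomial of degree at most }3d/2+1),\]
where $w$ is a linear combination of the components of $\tilde u$. All exponents of the middle term lie between $3d/2+2$ and $7d/4$. If $w\ne0$, then $\deg(Fw)>7d/4$, which is impossible. So $w=0$, and then the middle term vanishes as well. By \eqref{eq:gram}, $X=cX(x)$ for some $x\in S$, and $\Lambda(W)=x$.

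The last assertions of the theorem follow because \eqref{eq:sdp} attains its minimum $\lambda^*\ge1/(d+1)$. \qed

\section{Proof of Theorem \ref{thm:locate}}\label{app:locate}

We first express feasibility as the sign of a number $z$, which may be doubly exponentially small. We then place two slightly rotated copies of one set of regression vectors near the two ends of the interval, so that the sign of $z$ selects a copy. For this to work, every error in the final estimate must be proportional to $|z|$.

\begin{lemma}\label{lem:compare}
From an LMI and an integer $k_0$ given in unary, one can compute in polynomial time nonzero rational symmetric matrices $P_1,\dots,P_n$ with the following properties. There are $x^*\in[-1,1]^n$ and $Y_1,Y_2\psd0$ such that
\begin{equation}\label{eq:Y}
I+\sum_jx_j^*P_j\psd0,\qquad\langle Y_i,P_j\rangle=\begin{cases}1&i=j,\\0&i\ne j,\end{cases}\qquad\tr Y_i=-x_i^*.
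\end{equation}
The number $z=x_2^*-x_1^*$ satisfies $0<z\le2^{-2^{k_0}}$ if the LMI is feasible, and $z<0$ otherwise.
\end{lemma}

\begin{proof}
For a boxed LMI $A(x)=A_0+\sum_{j\ge1}x_jA_j\psd0$, let $\sigma(A)$ be the minimum of $s$ subject to
\begin{equation}\label{eq:sigma}
(1+s)I+\sum_{j\ge0}x_jA_j\psd0,\quad1+2s+x_0\ge0,\quad1\pm s\ge0,\quad1\pm x_j\ge0\ \ (j\ge0).
\end{equation}
This is a boxed LMI whose constant term is the identity, and $\sigma(A)\in[-1,0]$. Since $s=-1$ forces $x_0=1$, we have $\sigma(A)=-1$ exactly when $A$ is feasible. If $A(x)\psd-\kappa I$ at some point of the cube, with $0\le\kappa\le1$, then $\sigma(A)\le-1+\kappa$.

Let $A$ be the boxed form of the input, from Lemma~\ref{lem:box}. Apply Lemma~\ref{lem:bounds} with $1+s$ as a coordinate. It gives a polynomially bounded $k\ge k_0$ such that $1+\sigma(A)$ is either $0$ or at least $2^{-2^k}$. Let $A'$ be the boxed LMI consisting of the chain of length $k+1$ and the condition $-w_{k+1}\ge0$. It is infeasible, and the point $w_i=2^{-2^i}$ shows that
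\[0<1+\sigma(A')\le2^{-2^{k+1}}.\]
So $z=\sigma(A')-\sigma(A)$ has the stated sign and size.

Write the direct sum of the systems \eqref{eq:sigma} for $A$ and $A'$, in disjoint variables, as $I+\sum x_jP_j\psd0$. Let $x_1$ and $x_2$ be the two copies of $s$, and let $x^*$ minimize both. The origin is strictly feasible, so semidefinite programming duality for the minimization of $x_i$ provides $Y_i$.
\end{proof}

The objects $x^*$, $Y_1$ and $Y_2$ enter only the analysis. The construction uses the $P_j$ and a small rational $\eta>0$. Below, $O(\kappa)$ denotes a quantity of norm at most $2^{\ell^\gamma}\kappa$, where $\ell$ is the input length and $\gamma$ is a constant independent of $\eta$. For instance, a rational matrix of polynomial encoding length that does not depend on $\eta$ is $O(1)$, and so is its pseudo-inverse. Also $\|Y_i\|\le\tr Y_i\le1$. Every requirement that $\eta$ be small is met by $\eta=2^{-\ell^{\gamma'}}$, for a large enough integer constant $\gamma'$.

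\subsection*{Unit vectors}
Apply Lemma~\ref{lem:curve} to the $P_j$, and let $D$ be the degree of $u$. Evaluate $u$ at $2D+1$ integers of polynomial length, chosen so large that each value $a$ has $|a|>1$ and positive coordinates $p_1,p_2$. The quadratic forms that vanish at all these values are exactly those in $\Ll$. For each value $a$ and each $\lambda\in\{\pm1,\pm2\}$, form the rational unit vector
\[\frac{(2\lambda a,\ \lambda^2|a|^2-1)}{\lambda^2|a|^2+1}\in\real^m,\qquad m=r+2n+1.\]
Call these vectors $a_1,\dots,a_N$, and extend $Q_j$ and $Y_i$ by zeros to matrices of order $m$.

The forms that vanish at all $a_k$ are again exactly those in $\Ll$. Indeed, suppose that $\left(\begin{smallmatrix}X&b\\b^\T&c\end{smallmatrix}\right)$ is such a form. Comparing $\lambda$ with $-\lambda$ gives $b^\T a=0$. Then
\[4a^\T Xa+c\,(\lambda|a|^2-1/\lambda)^2=0\qquad(\lambda=1,2),\]
so $c=0$ and $a^\T Xa=0$. Thus $X\in\Ll$, and $b=0$ because the vectors $a$ span $\real^{m-1}$.

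It follows that the matrices $a_ka_k^\T$ span $\Ll^\perp$. Their sum $M_0$ is positive definite, since $\Ll$ contains no nonzero square. Order the coordinates so that $p_1,p_2$ come first. Then $a_{k1}a_{k2}>0$ for all $k$.

\subsection*{The change of basis}
We construct a rational square matrix $G$ such that $C=GG^\T$ satisfies
\[C=M_0+O(\eta),\qquad\langle C,Q_1\rangle=\langle C,Q_2\rangle=-\eta,\qquad\langle C,Q_j\rangle=0\quad(j>2).\]
Rounding the square roots in the rational $LDL^\T$ factorization of $M_0$ achieves the first condition. The others then hold up to $O(\eta)$.

Let $g_j$ and $g_j'$ be the rows of $G$ indexed by $p_j$ and $p_j'$. They contribute $|g_j|^2-|g_j'|^2$ to $\langle C,Q_j\rangle$, and nothing to the other inner products. Adding $\kappa_j(g_j+g_j')$ to $g_j$ and subtracting it from $g_j'$ changes this contribution by $2\kappa_j|g_j+g_j'|^2$. For small $\eta$ we have $|g_j+g_j'|^2\ge\lambda_1(M_0)$. Hence rational numbers $\kappa_j=O(\eta)$ make all the conditions exact, and $G$ is invertible.

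By \eqref{eq:Y}, the matrix $C+\eta(Y_1+Y_2)$ lies in $\Ll^\perp$. It is within $O(\eta)$ of $M_0$. For small $\eta$, therefore,
\begin{equation}\label{eq:C}
C=\sum_kw_ka_ka_k^\T-\eta(Y_1+Y_2),\qquad\tfrac12\le w_k\le2.
\end{equation}
Put $w=\sum_kw_k$.

\subsection*{The model}
Let $J$ be the matrix of order $m$ that equals $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on the first two coordinates and is zero elsewhere. Put $\vartheta=2\arctan\eta^2$. The rotations $e^{\pm\vartheta J}$ are rational. Define
\[a_k^\pm=e^{\pm\vartheta J}a_k,\qquad t_k=1-\frac{k\delta}{N+1},\qquad T=\{\pm t_1,\dots,\pm t_N\}.\]
For $\tau\in T$, with $\tau'$ ranging over $T\setminus\{\tau\}$, let
\[\psi_\tau(t)=\Bigl(1-\frac{(t-\tau)^2}4\Bigr)^{K}\prod_{\tau'}\Bigl(1-\frac{(t-\tau)^2}{(\tau'-\tau)^2}\Bigr)^2,\qquad\varphi_\tau=\psi_\tau\prod_{\tau'}(1-\psi_{\tau'}).\]
Here $K$ is the least integer that is at least $8\sum_{\tau'}(\tau'-\tau)^{-2}$ for every $\tau$; it is polynomial in $N$.

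For $s\ge0$ we have $1-s\le e^{-s}$ and $(1-s)^2\le e^{2s}$. These give $0\le\psi_\tau\le1$ on $[-1,1]$. Hence $\varphi_\tau\ge0$ and $\sum_\tau\varphi_\tau\le1$ there, the sum being the probability that exactly one of several independent events occurs. Moreover, $\varphi_\tau$ equals $1$ at $\tau$ and $0$ on the rest of $T$. With $q(t)=\prod_k(t^2-t_k^2)$, our model is
\[f=G^{-1}g,\qquad g=(1-q^2)\sum_k\bigl(\varphi_{t_k}a_k^++\varphi_{-t_k}a_k^-\bigr).\]
It is computable in polynomial time. Its components are linearly independent, because the vectors $g(\pm t_k)=a_k^\pm$ span $\real^m$.

If $V\psd0$ and $(a_k^\pm)^\T Va_k^\pm\le1$ for all $k$, then convexity gives $g^\T Vg\le(1-q^2)^2$ on $[-1,1]$. This bound is less than $1$ outside $T$. The substitution $V=G^{-\T}WG^{-1}/y$ therefore turns \eqref{eq:sdp} into
\begin{equation}\label{eq:V}
\frac1{\lambda^*}=\max\bigl\{\langle C,V\rangle\;\big|\;V\psd0,\ (a_k^\pm)^\T Va_k^\pm\le1\text{ for all }k\bigr\}.
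\end{equation}
Here $\pi=y(1-g^\T Vg)$, and every optimal design is supported in $T$.

\subsection*{The estimate}
For symmetric $X$ write $\nu(X)=\|XJ-JX\|$. If $a$ is a unit vector and $a(s)=e^{sJ}a$, then
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\,a(s)^\T Xa(s)=a(s)^\T(XJ-JX)\,a(s).
\end{equation}
In particular, $(a_k^\pm)^\T Xa_k^\pm$ differs from $a_k^\T Xa_k$ by at most $\vartheta\nu(X)$.

Let $V_0=I+\sum_jx_j^*Q_j$. By \eqref{eq:Q}, \eqref{eq:Y} and \eqref{eq:C},
\[V_0\psd0,\qquad a_k^\T V_0a_k=1,\qquad\langle Y_i,V_0\rangle=0,\qquad\langle C,V_0\rangle=w.\]
The matrix $V_0J-JV_0$ equals $z\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on the first two coordinates and is zero elsewhere. So $\nu(V_0)=|z|$, and $V_0/(1+\vartheta|z|)$ is feasible in \eqref{eq:V}.

Let $V$ be optimal in \eqref{eq:V}. Put
\[X=V_0-V,\qquad s_k=a_k^\T Xa_k,\qquad y_i=-\langle Y_i,X\rangle=\langle Y_i,V\rangle\ge0.\]
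The constraint at $a_k^-$ gives
\begin{equation}\label{eq:lower}
s_k\ge-\vartheta\nu(V)\ge-\vartheta\bigl(|z|+\nu(X)\bigr).
\end{equation}
Optimality gives $\langle C,V\rangle\ge w(1-\vartheta|z|)$, that is,
\[\sum_kw_ks_k+\eta(y_1+y_2)=\langle C,X\rangle\le w\vartheta|z|.\]
Together these yield
\begin{equation}\label{eq:slack}
\sum_kw_k|s_k|+\eta(y_1+y_2)\le3w\vartheta\bigl(|z|+\nu(X)\bigr).
\end{equation}

The left side controls $\nu(X)$. To see this, write $X=\sum_jx_jQ_j+X'$ with $X'\in\Ll^\perp$. The matrices $a_ka_k^\T$ span $\Ll^\perp$ and $a_k^\T X'a_k=s_k$, so $\|X'\|=O(\sum_k|s_k|)$. Pairing with $Y_i$ gives $|x_i|\le y_i+\|X'\|$ for $i=1,2$. The remaining $Q_j$ commute with $J$. Hence
\[\nu(X)=O\Bigl(\sum_k|s_k|+y_1+y_2\Bigr)=O(\eta)\bigl(|z|+\nu(X)\bigr),\]
by \eqref{eq:slack} and $\vartheta\le2\eta^2$. For small $\eta$ we conclude that
\begin{equation}\label{eq:nu}
\nu(X)=O(\eta)\,|z|,\qquad\text{and in particular}\quad\nu(X)\le|z|.
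\end{equation}

Now apply \eqref{eq:derivative} to $V=V_0-X$ and integrate over $[-\vartheta,\vartheta]$:
\begin{equation}\label{eq:sign}
\frac{\pi(-t_k)-\pi(t_k)}{\lambda^*}=(a_k^+)^\T Va_k^+-(a_k^-)^\T Va_k^-=2\vartheta z\,\bigl(2a_{k1}a_{k2}+O(\eta)\bigr).
\end{equation}
The numbers $a_{k1}a_{k2}$ are positive rationals of polynomial length that do not depend on $\eta$. For small $\eta$, then, \eqref{eq:sign} has the sign of $z$ for every $k$.

If the LMI is feasible, then $z>0$, so $\pi(-t_k)>\pi(t_k)\ge0$ for all $k$. Every optimal design is then supported in $\{t_1,\dots,t_N\}\subset(1-\delta,1)$. If the LMI is infeasible, then $z<0$, and the two sides exchange roles. \qed

\subsection*{Verification of Example \ref{ex:wrong}}
Apply the construction to a fixed feasible LMI, with $k_0$ equal to the parameter of the example. Then $0<z\le2^{-2^{k_0}}$, and property (1) has just been proved. We may assume that $4\vartheta\le1$.

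If $t_k$ is a support point of an optimal design, then $\pi(t_k)=0$. By \eqref{eq:sign}, \eqref{eq:derivative} and \eqref{eq:nu},
\[0<\pi(-t_k)/\lambda^*\le2\vartheta\nu(V)\le4\vartheta z\le z.\]
This is property (3).

Finally, let $\lambda^-$ be the largest value of $\lambda_1(M(\xi))$ among designs on $\{-t_1,\dots,-t_N\}$. By duality, $1/\lambda^-$ is the maximum in \eqref{eq:V} when only the constraints at the $a_k^-$ are kept. The derivation of \eqref{eq:lower}--\eqref{eq:nu} used no other constraints on $V$, so it applies to a maximizer of this problem too. It gives $s_k\ge-2\vartheta z$, and hence
\[1/\lambda^-=w-\langle C,X\rangle\le w(1+2\vartheta z).\]
Since $1/\lambda^*\ge w(1-\vartheta z)$, we obtain $\lambda^-/\lambda^*\ge1-3\vartheta z\ge1-z$. This is property (2). \qed

\end{document}
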